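\documentclass{scrartcl}
\usepackage{amsmath,amssymb,bm}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof of the rate of convergence of
over-parametrized neural networks learned by gradient descent
from dependent data\par}
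\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\noindent\textbf{Abstract}\\
Over-parametrized neural networks with logistic activation function are
fitted by gradient descent to exponentially $\beta$-mixing data. Kohler,
Krzy\.zak and Molinero R\"omer showed that the resulting estimate of a
$(p,C)$-smooth regression function has an expected $L_2$ error of order
$n^{-2p/(2p+d^*)+\epsilon}$, where $d^*$ is the dimension of the design or of
a manifold containing it. A short and self-contained proof of this theorem is
given. It needs no approximation theory for deep networks, no coupling and no
VC theory. It applies to subnetworks of every fixed depth and width, and it
replaces $n^\epsilon$ by a power of $\log n$.

\vspace*{0.2cm}
\noindent\textit{AMS classification:} Primary 62G08; secondary 62G20.

\vspace*{0.2cm}
\noindent\textit{Key words and phrases:} $\beta$-mixing, gradient descent,
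manifold data, neural networks, nonparametric regression, random features.

\section{Introduction}
\label{se1}

Neural networks are trained in practice by gradient methods, and they often
have far more weights than there are observations. Nonparametric regression
is one of the few settings in which the error of such a procedure can be
bounded completely. Here one observes $\R^d\times\R$-valued random variables
$Z_i=(X_i,Y_i)$, $i=1,\dots,n$, each distributed like $Z=(X,Y)$, and computes
from them an estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$. Its quality is measured
by the $L_2$ error
\[
\int |m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
We need three notions, which concern the regression function, the design and
the dependence within the sample.

\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call $m:\R^d\to\R$
\emph{$(p,C)$-smooth} if it is $q$ times differentiable and each partial
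derivative $\partial^j m$ of order $q$ satisfies
$|\partial^j m(x)-\partial^j m(z)|\le C\|x-z\|^s$ for $x,z\in\R^d$.
\end{definition}

\begin{definition}
Let $1\le d^*\le d$. A compact set $\M\subseteq\R^d$ is a
\emph{$d^*$-dimensional Lipschitz-manifold} if it is covered by finitely many
open sets $U_l$ such that $\M\cap U_l=\Psi_l((0,1)^{d^*})$ for bi-Lipschitz
maps $\Psi_l:[0,1]^{d^*}\to\R^d$.
\end{definition}

\begin{definition}
The sequence $Z_1,Z_2,\dots$ is \emph{exponentially $\beta$-mixing} if, for
some $c_1,c_2>0$ and all $N\in\N$,
\begin{equation}\label{mix}
\beta_N:=\sup_{k\in\N}\EXP\Big\{\esssup_{A\text{ Borel}}
\big|\PROB\{Z_{k+N}\in A|Z_1,\dots,Z_k\}-\PROB\{Z_{k+N}\in A\}\big|\Big\}
\le c_1e^{-c_2N}.
\end{equation}
\end{definition}

Our assumptions are those of Kohler, Krzy\.zak and Molinero R\"omer (2026a):
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(A1)] $\EXP\{\exp(c_3Y^2)\}$ is finite for some $c_3>0$.
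\item[(A2)] $X$ has bounded support.
\item[(A3)] $m$ is $(p,C)$-smooth, where $p,C>0$.
\item[(A4)] Every $Z_i$ has the distribution of $Z$.
\item[(A5)] $Z$ and the sequence $(Z_i)_{i\in\N}$ are independent.
\item[(A6)] The sequence $(Z_i)_{i\in\N}$ satisfies (\ref{mix}).
\end{itemize}
These authors proved that the estimate of Section \ref{se2} then attains the
rate $n^{-2p/(2p+d)+\epsilon}$ for every $\epsilon>0$, and that $d$ can be
replaced by $d^*$ if $X$ lies on a $d^*$-dimensional Lipschitz-manifold. By
Stone (1982) the exponent $2p/(2p+d)$ cannot be improved. Their proof compares
gradient descent with gradient descent for linearized networks and constructs
a coupling of the sample with independent data. From Kohler (2026) it quotes
an approximation theorem for deep networks with bounded weights as well as
bounds on derivatives, and from Gy\"orfi et al.\ (2002) VC bounds and a
uniform deviation inequality.

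In this article we prove their theorem without any of these results. The main
simplification concerns approximation. If all weights outside a single path
are zero, a deep subnetwork is a sigmoidal ridge function, so Fourier
inversion represents $m$ approximately as an integral of subnetworks. After a
slight smoothing this integral is an expectation with respect to the random
initialization, and the initial subnetworks are a Monte Carlo sample for it.
This yields very small outer weights which fit $m$ with the \emph{initial}
inner weights. Convexity in the outer weights then suffices for the analysis
of gradient descent. Finally, the networks near the initial ones have a
finite, nonrandom cover in the supremum norm, so that generalization follows
from a union bound.

\subsection{Discussion of related results}

The general plan, in which the weights stay close to their initial values and
the smoothness of the network prevents overfitting, is that of Kohler (2026),
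of Kohler, Krzy\.zak and Molinero R\"omer (2026a), and of the earlier articles
cited there. Kohler, Krzy\.zak and Molinero R\"omer (2026b) already obtained a
logarithmic factor in place of $n^\epsilon$, for independent data and randomly
pruned networks. They also rely on the approximation theorem of Kohler (2026).

The techniques which we combine are known. Lemma \ref{le1} is a version of
Lemma 1 in Drews and Kohler (2023), and its localization argument appears in
Braun et al.\ (2024). Kohler (2026, Remark 1) observed that learning the outer
weights alone gives the same rate. The integral formula behind Lemma \ref{le2}
is due to Irie and Miyake (1988). Funahashi (1989) applied it to differences
of sigmoids, and Mhaskar and Micchelli (1995) derived approximation rates from
a periodic analogue. Fu and Wang (2026) use a related band-limited
representation to prove sharp Sobolev rates for random shallow sigmoidal
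networks. We can be much cruder, since we may use polynomially many
subnetworks. The sampling step in Lemma \ref{le3} is Maurey's argument, cf.\
Barron (1993) and Rahimi and Recht (2008). Lemma \ref{le4} combines the usual
exponential moment bound for least squares over a finite class (cf., e.g.,
Barron (1991)) with a comparison of mixing and independent variables which
goes back to Volkonskii and Rozanov (1959), see also Yu (1994). Lemma
\ref{le5} covers analytic functions by rounding Taylor coefficients, as in
Kolmogorov and Tikhomirov (1959). All five lemmas are proved in full below.

\subsection{Notation}

We write $\|x\|$, $\|x\|_1$ and $\langle x,y\rangle$ for the Euclidean norm,
the $\ell_1$ norm and the scalar product, and
$\|f\|_X^2=\int|f(x)|^2\,\PROB_X(dx)$. Truncation is denoted by
$T_\kappa z=\max\{-\kappa,\min\{\kappa,z\}\}$, the Fourier transform by
$\hat f(\xi)=\int f(x)e^{-\ii\langle\xi,x\rangle}dx$, and the total variation
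norm of a signed measure by $\|\nu\|$. The letter $c$ stands for positive
constants which may change from one occurrence to the next. They may depend on
the distribution of the data and on the fixed parameters of the estimate, but
not on $n$.

\subsection{Outline}

We recall the estimate in Section \ref{se2}, state the theorem in Section
\ref{se3} and prove it in Section \ref{se4}.

\section{Definition of the estimate}
\label{se2}

Apart from notation, the estimate is that of Kohler, Krzy\.zak and Molinero
R\"omer (2026a). Let $\sigma(z)=1/(1+e^{-z})$. A subnetwork of depth $L$ and
width $r$ is the function $h_\theta=h_1^{(L)}$, where for $i=1,\dots,r$ and
$l=1,\dots,L-1$
\[
h_i^{(1)}(x)=\sigma\Big(\theta_{0,i,0}+\sum_{j=1}^d\theta_{0,i,j}\,x^{(j)}\Big),
\qquad
h_i^{(l+1)}(x)=\sigma\Big(\theta_{l,i,0}+\sum_{j=1}^r\theta_{l,i,j}\,h_j^{(l)}(x)\Big).
\]
We call $\theta_{l,i,j}$ an input weight if $l=0$ and a hidden weight
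otherwise. The vector $\theta$ has
\[
D=r\cdot((r+1)(L-1)+d+1)
\]
components. (Those belonging to $h_2^{(L)},\dots,h_r^{(L)}$ have no effect on
the estimate.) The whole network is
\[
f_\bw(x)=\sum_{k=1}^{K_n}a_k\,h_{\theta_k}(x),\qquad
\bw=(\ba,\bt),\quad \ba=(a_k)_{k\le K_n},\quad \bt=(\theta_k)_{k\le K_n}.
\]
For $c_4,c_5,\tau>0$ put $R=c_5\cdot(\log n)\cdot n^\tau$. Let
$\Theta\subset\R^D$ be the box in which the hidden weights range over
$[-c_4,c_4]$ and the input weights over $[-R,R]$. We start from $\ba^{(0)}=0$
and from vectors $\theta_1^{(0)},\dots,\theta_{K_n}^{(0)}$ drawn uniformly
from $\Theta$, independently of each other and of the data. With
\[
F_n(\bw)=\frac1n\sum_{i=1}^n|f_\bw(X_i)-Y_i|^2
\]
we update all weights by
$\bw^{(t+1)}=\bw^{(t)}-\lambda_n\nabla F_n(\bw^{(t)})$ for
$t=0,\dots,t_n-1$. The estimate is
\[
m_n=T_{\kappa_n}f_{\bw^{(t_n)}},\qquad\text{where }\kappa_n=c_6\log n .
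\]

\section{Main results}
\label{se3}

\begin{theorem}\label{th1}
Suppose that (A1)--(A6) hold and that $c_3c_6\ge3$. Let $L,r\in\N$ and
$c_4,c_5,c_7,c_8,c_9>0$ be arbitrary. With $\tau$ as specified below, let
$K_n\in\N$ satisfy
\begin{equation}\label{Kn}
\frac{K_n}{n^{c_7}}\to0
\quad\text{and}\quad
\frac{K_n}{n^{\tau\cdot((2p+2d)D+r(d+1)+4(p+d))+2}}\to\infty
\qquad(n\to\infty),
\end{equation}
and put
\[
\lambda_n=\frac{c_8}{K_n^{3/2}\kappa_n},\qquad
t_n=\Big\lceil c_9\,\frac{K_n^{3/2}}{\kappa_n}\Big\rceil .
\]
\textbf{a)} If $\tau=1/(2p+d)$, then for all $n\ge2$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c\,(\log n)^{2d+4}\,n^{-\frac{2p}{2p+d}}.
\]
\textbf{b)} If $\supp(X)$ is contained in a $d^*$-dimensional
Lipschitz-manifold and $\tau=1/(2p+d^*)$, then for all $n\ge2$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c\,(\log n)^{d+d^*+4}\,n^{-\frac{2p}{2p+d^*}}.
\]
\end{theorem}

\noindent\textbf{Remark 1.} This contains Theorem 1 of Kohler, Krzy\.zak and
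Molinero R\"omer (2026a). There $L=\lceil\log_2(q+d)\rceil+1$ and
$r=4\lceil(p+d)^2\rceil$, the constants $c_4$ and $c_5$ must be large, the
second exponent in (\ref{Kn}) is larger by $1.5\cdot D$, and the bounds have
$n^\epsilon$ in place of the logarithmic factors.

\medskip
\noindent\textbf{Remark 2.} The choice $L=r=1$ is allowed. Thus a network with
one hidden layer attains the same rates for every $p>0$.

\section{Proofs}
\label{se4}

We treat both parts together by putting $d^*=d$ in part a), and we abbreviate
\[
K=K_n,\quad \kappa=\kappa_n,\quad \lambda=\lambda_n,\quad M=n^\tau,\quad S=\supp(X).
\]
The rate we aim at is $M^{-2p}=M^{d^*}/n$. Since $|m_n|\le\kappa$ and $m$ is
bounded on the compact set $S$, finitely many $n$ can be absorbed in the
constant. Hence \emph{all statements below are made for sufficiently large
$n$}. In particular $1\le\kappa\le K$, and $|m|\le\kappa$ on $S$. We discard
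the null event that some $X_i$ lies outside $S$.

By the chain rule, the partial derivatives of $h_\theta(x)$ with respect to
$\theta$ are polynomials in $x$, in the hidden weights, and in values of the
bounded functions $\sigma,\sigma',\sigma'',\dots$ The input weights occur only
inside these functions. Therefore
\begin{equation}\label{der}
0\le h_\theta(x)\le1,\qquad
\|\nabla_\theta h_\theta(x)\|\le c,\qquad
\|\nabla^2_\theta h_\theta(x)\|\le c
\end{equation}
whenever $x\in S$ and the hidden weights are at most $c_4+2$ in absolute
value. For matrices, $\|\cdot\|$ is the Frobenius norm.

\subsection{Neural network optimization}

Our first lemma shows that gradient descent does almost as well as any small
vector of outer weights combined with the initial inner weights.

\begin{lemma}\label{le1}
If $\max_{i\le n}Y_i^2\le\kappa$, then $\|\bw^{(t)}-\bw^{(0)}\|\le1$ for
$t\le t_n$, and every $\bu\in\R^K$ satisfies
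\[
F_n(\bw^{(t_n)})\le\Big(1+\frac1n\Big)F_n(\bu,\bt^{(0)})+c\,n\,\|\bu\|^2 .
\]
\end{lemma}

\begin{proof}
We have $F_n(\bw^{(0)})\le\kappa$. Moreover $\lambda K\to0$ and
$\lambda t_n\kappa^2\to c_8c_9$, so that $1/n\le2\lambda t_n\le1/\kappa$.

In the \emph{first step} we localize the iterates. Let $B$ be the closed ball
of radius $2$ around $\bw^{(0)}$, and let $\bw\in B$ and $x\in S$. Then
$|f_\bw(x)|\le\|\ba\|_1\le2\sqrt K$. The $K$ summands of $f_\bw(x)$ depend on
disjoint groups of $D+1$ weights. So its gradient and its Hessian with respect
to $\bw$ have at most $cK$ nonzero entries. These are bounded by (\ref{der}),
hence both have norm at most $c\sqrt K$. As $|Y_i|\le\sqrt K$, the product
rule shows that $\|\nabla F_n\|$ and $\|\nabla^2F_n\|$ are at most
$cK\le1/\lambda$ on $B$.

If $\|\bw^{(t)}-\bw^{(0)}\|\le1$, it follows that $\bw^{(t+1)}\in B$, and
Taylor's formula gives
$F_n(\bw^{(t+1)})\le F_n(\bw^{(t)})-\frac\lambda2\|\nabla F_n(\bw^{(t)})\|^2$,
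that is,
\begin{equation}\label{desc}
\|\bw^{(t+1)}-\bw^{(t)}\|^2\le2\lambda\big(F_n(\bw^{(t)})-F_n(\bw^{(t+1)})\big).
\end{equation}
If (\ref{desc}) holds for the indices $0,\dots,t$, where $t<t_n$, then by the
Cauchy--Schwarz inequality
\[
\|\bw^{(t+1)}-\bw^{(0)}\|^2\le t_n\sum_{j=0}^t\|\bw^{(j+1)}-\bw^{(j)}\|^2
\le2\lambda t_nF_n(\bw^{(0)})\le1 .
\]
Induction yields the first assertion, and (\ref{desc}) for all $t<t_n$.

In the \emph{second step} we use that $F_n$ is convex in $\ba$. Together with
(\ref{desc}) this gives
\begin{align*}
\|\ba^{(t+1)}-\bu\|^2-\|\ba^{(t)}-\bu\|^2
&=2\lambda\langle\nabla_\ba F_n(\bw^{(t)}),\bu-\ba^{(t)}\rangle
+\|\ba^{(t+1)}-\ba^{(t)}\|^2\\
&\le2\lambda\big(F_n(\bu,\bt^{(t)})-F_n(\bw^{(t+1)})\big).
\end{align*}
We sum over $t<t_n$. Since $\ba^{(0)}=0$ and $F_n(\bw^{(t)})$ is
nonincreasing, we get
\[
F_n(\bw^{(t_n)})\le\max_{t<t_n}F_n(\bu,\bt^{(t)})+n\|\bu\|^2 .
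\]
Finally, by (\ref{der}) and the first step, we have on $S$
\[
|f_{(\bu,\bt^{(t)})}-f_{(\bu,\bt^{(0)})}|
\le c\sum_{k=1}^K|u_k|\,\|\theta_k^{(t)}-\theta_k^{(0)}\|\le c\|\bu\| .
\]
The inequality $(y+z)^2\le(1+1/n)y^2+(1+n)z^2$ completes the proof.
\end{proof}

\subsection{Neural network approximation}

We first approximate $m$ by an integral of subnetworks, and then sample from
this integral.

\begin{lemma}\label{le2}
There is a signed Borel measure $\nu$ on $\frac12\Theta$ with
$\|\nu\|\le cM^dR$ and
\[
\sup_{x\in S}\Big|m(x)-\int h_\theta(x)\,\nu(d\theta)\Big|\le cM^{-p}.
\]
\end{lemma}

\begin{proof}
In the \emph{first step} we remove the frequencies above $M$. Let $\tilde m$
be the product of $m$ and a compactly supported $C^\infty$ function which
equals $1$ on $S$. By the Leibniz rule $\tilde m$ is $(p,c)$-smooth. Fix a
real Schwartz function $\varphi$ on $\R^d$ such that $\hat\varphi$ equals $1$
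near the origin and vanishes outside the unit ball. Then
$\int P(y)\varphi(y)\,dy=P(0)$ for every polynomial $P$. Put
$m_M(x)=\int\tilde m(x-y/M)\varphi(y)\,dy$. Subtracting the Taylor polynomial
of degree $q$ of $\tilde m$ at $x$, we obtain
\begin{equation}\label{jack}
|m_M(x)-m(x)|\le c\int\|y/M\|^p\,|\varphi(y)|\,dy\le cM^{-p}\qquad(x\in S).
\end{equation}
By Fourier inversion,
\begin{equation}\label{inv}
m_M(x)=\int_{\|\xi\|\le M}\mu(\xi)\,e^{\ii\langle\xi,x\rangle}\,d\xi,
\end{equation}
where $\mu(\xi)=(2\pi)^{-d}\,\widehat{\tilde m}(\xi)\,\hat\varphi(\xi/M)$
satisfies $|\mu|\le c$.

In the \emph{second step} we express the exponentials by subnetworks. Put
$\sigma_1=\sigma$ and $\sigma_{l+1}(z)=\sigma(c_4\sigma_l(z)/2)$. For
$\omega\in\R^d$ and $b\in\R$ define the weight vector $\theta(\omega,b)$ by
$\theta_{0,1,0}=b$, $\theta_{0,1,j}=\omega^{(j)}$ $(1\le j\le d)$ and
$\theta_{l,1,1}=c_4/2$ $(1\le l<L)$, all other weights being zero. Then
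\[
h_{\theta(\omega,b)}(x)=\sigma_L(\langle\omega,x\rangle+b).
\]
The chain rule gives $0<\sigma_L'(z)\le c\,\sigma'(z)\le ce^{-|z|}$. So
$\psi(z)=\sigma_L(z+1)-\sigma_L(z)$ satisfies $0<\psi(z)\le ce^{-|z|}$. Since
$\hat\psi$ is continuous and $\hat\psi(0)>0$, we can fix $\alpha>0$,
independent of $n$, with $\hat\psi(\alpha)\ne0$. A substitution shows that
\begin{equation}\label{wave}
e^{\ii\alpha z}=\frac1{\hat\psi(\alpha)}\int_\R e^{-\ii\alpha b}\,\psi(z+b)\,db
\qquad(z\in\R).
\end{equation}

In the \emph{third step} we insert (\ref{wave}), with
$z=\langle\xi/\alpha,x\rangle$, into (\ref{inv}). Because $R/M\to\infty$, we
have $|z|\le R/6$ for $x\in S$ and $\|\xi\|\le M$. Restricting the integral in
(\ref{wave}) to $|b|\le R/3$ therefore causes an error of at most
$ce^{-R/6}$. Put
$\gamma(\xi,b)=\re\big(\mu(\xi)e^{-\ii\alpha b}/\hat\psi(\alpha)\big)$. Taking
real parts and using (\ref{jack}), we get for $x\in S$
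\[
\Big|m(x)-\int_{\|\xi\|\le M}\int_{|b|\le R/3}
\gamma(\xi,b)\,\psi(\langle\xi/\alpha,x\rangle+b)\,db\,d\xi\Big|
\le cM^{-p}+cM^de^{-R/6}\le cM^{-p}.
\]
Here $\psi(\langle\xi/\alpha,x\rangle+b)
=h_{\theta(\xi/\alpha,b+1)}(x)-h_{\theta(\xi/\alpha,b)}(x)$, and both weight
vectors lie in $\frac12\Theta$. Let $\nu$ be the difference of the images of
$\gamma(\xi,b)\,db\,d\xi$ under these two parametrizations. As $|\gamma|\le c$
and the domain of integration has volume at most $cM^dR$, the lemma follows.
\end{proof}

\begin{lemma}\label{le3}
There is a random vector $\bu\in\R^K$, depending only on $\bt^{(0)}$, with
\[
\EXP\|\bu\|^2\le n^{-2}\qquad\text{and}\qquad
\EXP\|f_{(\bu,\bt^{(0)})}-m\|_X^2\le cM^{-2p}.
\]
\end{lemma}

\begin{proof}
We smooth the measure $\nu$ of Lemma \ref{le2} over the cube
$Q=[-\delta,\delta]^D\subseteq\frac12\Theta$, where $\delta=M^{-2p-2d}$. To
this end put
\[
\rho(\theta)=\frac{\mathrm{vol}(\Theta)}{\mathrm{vol}(Q)}\,\nu(\theta+Q),
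\]
and let $\theta$ be uniformly distributed on $\Theta$. Since
$\vartheta+Q\subseteq\Theta$ for $\vartheta\in\frac12\Theta$, Fubini's theorem
gives $\EXP|\rho(\theta)|\le\|\nu\|$ and
\[
\EXP\{\rho(\theta)h_\theta(x)\}
=\int\Big(\frac1{\mathrm{vol}(Q)}\int_Qh_{\vartheta+v}(x)\,dv\Big)\nu(d\vartheta).
\]
By (\ref{der}) the inner average differs from $h_\vartheta(x)$ by at most
$c\delta$. As $\delta\|\nu\|\le cM^{-2p}\log n$, we conclude that
\begin{equation}\label{bias}
|\EXP\{\rho(\theta)h_\theta(x)\}-m(x)|\le cM^{-p}\qquad(x\in S).
\end{equation}
Furthermore,
\[
\EXP\rho(\theta)^2\le\sup|\rho|\cdot\EXP|\rho(\theta)|
\le\frac{\mathrm{vol}(\Theta)}{\mathrm{vol}(Q)}\,\|\nu\|^2
\le c\,M^{(2p+2d)D+2d}\,R^{r(d+1)+2}\le\frac K{n^2},
\]
where the last inequality follows from (\ref{Kn}), because $R=c_5M\log n$ and
$2d+2<4(p+d)$.

Now set $u_k=\rho(\theta_k^{(0)})/K$. Then
$\EXP\|\bu\|^2=\EXP\rho(\theta)^2/K\le n^{-2}$. For $x\in S$, the value
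$f_{(\bu,\bt^{(0)})}(x)$ is the mean of $K$ independent copies of
$\rho(\theta)h_\theta(x)$. Its variance is at most $n^{-2}\le M^{-2p}$, and
its bias is bounded by (\ref{bias}). It remains to integrate with respect to
$\PROB_X$.
\end{proof}

\subsection{Neural network generalization}

Markov's inequality, (A1) and $c_3c_6\ge3$ give
\begin{equation}\label{tail}
\PROB\{Y^2>\kappa\}\le ce^{-c_3\kappa}\le cn^{-3}.
\end{equation}
For measurable $g:S\to[-\kappa,\kappa]$ we consider the excess loss
\[
\ell_g(x,y)=\big(|g(x)-y|^2-|m(x)-y|^2\big)\cdot1_{\{y^2\le\kappa\}}.
\]
It satisfies $|\ell_g|\le4\kappa^2$ and
$|\ell_g(x,y)|\le4\kappa\,|g(x)-m(x)|$.

\begin{lemma}\label{le4}
Let $\G$ be a finite, nonrandom set of such functions, and put
\[
\Delta=\max_{g\in\G}\Big(\frac12\|g-m\|_X^2-\frac1n\sum_{i=1}^n\ell_g(Z_i)\Big).
\]
Then $\EXP\Delta\le c\,(\log n)^3\,(1+\log|\G|)/n$.
\end{lemma}

\begin{proof}
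For $k\le n$ let
\[
\Phi(z_1,\dots,z_k)=\max_{g\in\G}\sum_{j=1}^k\Big(\frac12\|g-m\|_X^2-\ell_g(z_j)\Big),
\]
so that $|\Phi|\le6\kappa^2n$. Let $Z_1',Z_2',\dots$ be independent copies of
$Z$ which are independent of the data.

In the \emph{first step} we bound the expectation of $\Phi$ at these copies.
Without the indicator, $\ell_g(Z)$ would have expectation $\|g-m\|_X^2$. So by
(\ref{tail}) and the Cauchy--Schwarz inequality
\[
\|g-m\|_X^2-\EXP\ell_g(Z)\le\EXP\{(\kappa+|Y|)^21_{\{Y^2>\kappa\}}\}
\le c\kappa^2n^{-3/2}\le1/n .
\]
Let $\zeta=1/(32\kappa^2)$. From $e^{-y}\le1-y+y^2$ for $|y|\le1$ and
$\EXP\ell_g(Z)^2\le16\kappa^2\|g-m\|_X^2$ we get
\[
\EXP e^{-\zeta\ell_g(Z)}\le1-\frac\zeta2\|g-m\|_X^2+\frac\zeta n
\le\exp\Big(-\frac\zeta2\|g-m\|_X^2+\frac\zeta n\Big).
\]
Bounding the maximum by a sum and using independence, we find
$\EXP e^{\zeta\Phi(Z_1',\dots,Z_k')}\le|\G|\,e^\zeta$. By Jensen's inequality,
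\begin{equation}\label{iid}
\EXP\Phi(Z_1',\dots,Z_k')\le32\kappa^2\log|\G|+1 .
\end{equation}

In the \emph{second step} we return to the data. Put
$N=\lceil3(\log n)/c_2\rceil$, so that $\beta_N\le c_1n^{-3}$, and let
$i_1<\dots<i_k$ be one residue class modulo $N$ in $\{1,\dots,n\}$. In
$\Phi(Z_{i_1},\dots,Z_{i_k})$ we replace $Z_{i_j}$ by $Z_j'$, successively for
$j=k,k-1,\dots,1$.

For $j\ge2$ we integrate out $Z_{j+1}',\dots,Z_k'$ and condition on
$Z_1,Z_2,\dots,Z_{i_{j-1}}$. What remains is a function of the $j$-th argument
which is bounded by $6\kappa^2n$. Before the replacement it is integrated with
respect to the regular conditional distribution $\pi$ of $Z_{i_j}$, and
afterwards with respect to $\PROB_Z$. The expectation thus changes by at most
\[
12\kappa^2n\cdot\EXP\sup_A|\pi(A)-\PROB_Z(A)|\le12\kappa^2n\,\beta_N .
\]
(The supremum may be restricted to a countable algebra generating the Borel
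sets, so it agrees with the essential supremum in (\ref{mix}).) For $j=1$ the
expectation does not change, by (A4). The total change is at most
$12\kappa^2n^2\beta_N\le1$, and (\ref{iid}) gives
$\EXP\Phi(Z_{i_1},\dots,Z_{i_k})\le32\kappa^2\log|\G|+2$. The assertion
follows, since $n\Delta$ is at most the sum of $\Phi(Z_{i_1},\dots,Z_{i_k})$
over the $N$ residue classes.
\end{proof}

The next lemma supplies the set $\G$. Only here does the manifold play a role.

\begin{lemma}\label{le5}
There is a finite, nonrandom set $\G$ of measurable functions
$g:S\to[-\kappa,\kappa]$ with
\[
\log|\G|\le c\,M^{d^*}(\log n)^{d+d^*+1}
\]
such that for every $\bw$ at distance at most $1$ from $\{0\}\times\Theta^K$
some $g\in\G$ satisfies $|T_\kappa f_\bw-g|\le2/n$ on $S$.
\end{lemma}

\begin{proof}
In the \emph{first step} we extend $f_\bw$ to complex arguments. In the strip
$|\im z|<\pi/2$ we have $\re e^{-z}>0$. So $\sigma$ is holomorphic there, with
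$|\sigma(z)|\le1$ and $|\sigma'(z)|=|\sigma(z)\sigma(-z)|\le1$. In particular
$|\im\sigma(z)|\le|\sigma(z)-\sigma(\re z)|\le|\im z|$. Put
\[
\eta=\frac1{d\,(R+1)\,(r(c_4+1))^{L-1}},
\]
and let $x\in\mathbb{C}^d$ satisfy $\max_j|\im x^{(j)}|<\eta$. By induction on
$l$, the arguments of $\sigma$ in layer $l$ have imaginary parts of modulus at
most $\eta\,d\,(R+1)(r(c_4+1))^{l-1}\le1$. On the set of these $x$, therefore,
$f_\bw$ is holomorphic and bounded by $\|\ba\|_1\le\sqrt K$.

In the \emph{second step} we round its Taylor coefficients. In both parts of
the theorem, $S$ is covered by finitely many Lipschitz images of
$[0,1]^{d^*}$. Cutting $[0,1]^{d^*}$ into small cubes, we obtain a partition
of $S$ into at most $c\eta^{-d^*}\le cR^{d^*}$ Borel sets of $\ell_1$ diameter
at most $\eta/2$. Fix a point $x_0$ in each of these cells. Any point of the
cell has the form $x_0+\eta y$ with $\|y\|_1\le1/2$, and Cauchy's inequalities
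give, in multi-index notation,
\[
f_\bw(x_0+\eta y)=\sum_{j\in\N_0^d}b_j\,y^j
\qquad\text{with}\quad b_j\in[-\sqrt K,\sqrt K].
\]
Note that $\sum_{|j|=l}|y^j|\le\|y\|_1^l\le2^{-l}$. Hence dropping the terms
of degree greater than $k=\lceil\log_2(n\sqrt K)\rceil$ changes the sum by at
most $1/n$, and so does rounding the remaining coefficients to the nearest
multiples of $1/n$. Let $\G$ consist of all piecewise polynomials which arise
in this way, truncated at $\kappa$. Truncation does not increase the error,
and $K\le n^{c_7}$ implies
\[
\log|\G|\le cR^{d^*}(k+1)^d\log(2n\sqrt K+2)\le c\,M^{d^*}(\log n)^{d+d^*+1}.
\]
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Take $\bu$ from Lemma \ref{le3}, $\G$ from Lemma \ref{le5} and the
corresponding $\Delta$ from Lemma \ref{le4}. Put
\[
A_n=\Big\{\max_{i\le n}Y_i^2\le\kappa\Big\}
\qquad\text{and}\qquad
V=\frac1n\sum_{i=1}^n|m(X_i)-Y_i|^2 .
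\]
On $A_n$, Lemmas \ref{le1} and \ref{le5} provide a $g\in\G$ with
$|m_n-g|\le2/n$ on $S$. Exchanging $m_n(x)$ and $g(x)$ alters the squared
distance to any number in $[-\kappa,\kappa]$ by at most $8\kappa/n$. So the
definition of $\Delta$ gives, on $A_n$,
\[
\frac12\|m_n-m\|_X^2
\le\Delta+\frac1n\sum_{i=1}^n|m_n(X_i)-Y_i|^2-V+\frac{12\kappa}n .
\]
Since $|Y_i|\le\kappa$, the average on the right is at most
$F_n(\bw^{(t_n)})$. By Lemma \ref{le1} we therefore have, on $A_n$,
\[
\frac12\|m_n-m\|_X^2\le
U:=\Delta+\Big(1+\frac1n\Big)F_n(\bu,\bt^{(0)})-V+c\,n\|\bu\|^2+\frac{12\kappa}n .
\]
On $A_n^c$ the left-hand side is at most $2\kappa^2$, while
$U\ge-6\kappa^2-V$. Moreover $\PROB(A_n^c)\le cn^{-2}$ by (\ref{tail}), and
$\EXP V^2\le\EXP|m(X)-Y|^4<\infty$. Hence the Cauchy--Schwarz inequality
yields
\[
\frac12\,\EXP\|m_n-m\|_X^2\le\EXP U+\EXP\{(8\kappa^2+V)1_{A_n^c}\}
\le\EXP U+\frac{c\kappa^2}n .
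\]
The pair $(\bu,\bt^{(0)})$ is independent of the data, so that
\[
\EXP F_n(\bu,\bt^{(0)})=\EXP V+\EXP\|f_{(\bu,\bt^{(0)})}-m\|_X^2 .
\]
Lemmas \ref{le3}, \ref{le4} and \ref{le5} now give
\[
\EXP\|m_n-m\|_X^2
\le c\,(\log n)^{d+d^*+4}\,\frac{M^{d^*}}n+cM^{-2p}+\frac{c\kappa^2}n
\le c\,(\log n)^{d+d^*+4}\,n^{-\frac{2p}{2p+d^*}} .
\]
This is b), and for $d^*=d$ it is a). \hfill$\Box$

\begin{thebibliography}{99}
\small

\bibitem{Ba91} Barron, A. R. (1991). Complexity regularization with
application to artificial neural networks. In \emph{Nonparametric Functional
Estimation and Related Topics}, Kluwer, 561--576.

\bibitem{Ba93} Barron, A. R. (1993). Universal approximation bounds for
superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}
\textbf{39}, 930--945.

\bibitem{Br} Braun, A., Kohler, M., Langer, S. and Walk, H. (2024).
Convergence rates for shallow neural networks learned by gradient descent.
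\emph{Bernoulli} \textbf{30}. arXiv:2107.09550.

\bibitem{DK} Drews, S. and Kohler, M. (2023). Analysis of the expected $L_2$
error of an over-parametrized deep neural network estimate learned by gradient
descent without regularization. arXiv:2311.14609.

\bibitem{FW} Fu, Z. and Wang, Y. (2026). Optimal Sobolev approximation by
deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

\bibitem{Fu} Funahashi, K. (1989). On the approximate realization of
continuous mappings by neural networks. \emph{Neural Networks} \textbf{2},
183--192.

\bibitem{Gy} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002).
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem{IM} Irie, B. and Miyake, S. (1988). Capabilities of three-layered
perceptrons. \emph{IEEE International Conference on Neural Networks}
\textbf{1}, 641--648.

\bibitem{Ko} Kohler, M. (2026). On the rate of convergence of an
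over-parametrized deep neural network regression estimate learned by gradient
descent. Preprint version: arXiv:2504.03405.

\bibitem{KKMa} Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026a).
Estimation of a regression function from dependent data by over-parametrized
deep neural networks learned by gradient descent. arXiv:2608.25718.

\bibitem{KKMb} Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026b).
Learning of deep neural network regression estimates using gradient descent
with pruning. arXiv:2608.25743.

\bibitem{KT} Kolmogorov, A. N. and Tikhomirov, V. M. (1959).
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Mat. Nauk} \textbf{14}(2), 3--86.

\bibitem{MM} Mhaskar, H. N. and Micchelli, C. A. (1995). Degree of
approximation by neural and translation networks with a single hidden layer.
\emph{Adv. in Appl. Math.} \textbf{16}, 151--183.

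\bibitem{RR} Rahimi, A. and Recht, B. (2008). Weighted sums of random kitchen
sinks: replacing minimization with randomization in learning. \emph{Advances
in Neural Information Processing Systems} \textbf{21}.

\bibitem{St} Stone, C. J. (1982). Optimal global rates of convergence for
nonparametric regression. \emph{Ann. Statist.} \textbf{10}, 1040--1053.

\bibitem{VR} Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems
for random functions I. \emph{Theory Probab. Appl.} \textbf{4}, 178--197.

\bibitem{Yu} Yu, B. (1994). Rates of convergence for empirical processes of
stationary mixing sequences. \emph{Ann. Probab.} \textbf{22}, 94--116.

\end{thebibliography}

\end{document}
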